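\documentclass[final]{siamltex}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\herr}{\widehat{\mathcal{E}}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\oT}{\overline{T}}
\newcommand{\oM}{\overline{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spec}{{\rm spec}}

\begin{document}

\title{$2$-norm errors of finite precision Lanczos approximations to positive definite linear systems, Stieltjes functions and exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N$ steps of the Lanczos process for a hermitian matrix $A$ and a unit vector $b$, performed without reorthogonalization and with local errors of size $\eps$. The computed coefficients are known to be those of an exact process for a larger matrix whose eigenvalues are close to those of $A$. We prove that the $2$-norm errors of the Lanczos approximations to $f(A)b$ in the two processes differ by at most $100N^3\eps\max|f'|$ at every step, however severe the loss of orthogonality. The assumption is that the derivatives $f',f'',\ldots$ have constant or alternating signs on a slightly enlarged spectral interval. This covers the exponential and, for positive spectra, the inverse, the logarithm, the square root and all Stieltjes functions. For such functions, every lower or upper $2$-norm error bound which holds in exact arithmetic and uses only the Lanczos coefficients and a spectral enclosure remains valid up to the same additive term, once the enclosure is widened by $20N^2\eps$. The same is true of monotone convergence. In particular we obtain a rounding error analysis of Lanczos restart recovery and its Gauss and Gauss-Radau bounds. An example shows that without the sign condition the discrepancy can be of order $\sqrt{\eps}$.
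\end{abstract}

\section{Introduction}
\label{intro:sec}
This paper asks whether the error bounds used to stop a Lanczos iteration can be trusted after the Lanczos vectors have lost their orthogonality. The question already arises for a linear system
\[
  Ax=b,\qquad \|b\|=1,
\]
with $A$ hermitian positive definite. The $m$-th Lanczos approximation is $x_m=V_mT_m^{-1}e_1$, where $V_m$ holds the Lanczos vectors and the tridiagonal matrix $T_m$ the recurrence coefficients. In exact arithmetic it is the conjugate gradient (CG) iterate \cite{HS52}, and quadrature rules turn the coefficients into bounds for its error \cite{GM10}. In floating point arithmetic $V_m$ and $T_m$ may soon have no resemblance to their exact counterparts. Strako\v{s} and Tich\'y \cite{ST02} proved that the standard lower bound for the $A$-norm of the CG error nevertheless remains reliable.

For a matrix function the approximation to $f(A)b$ is $x_m=V_mf(T_m)e_1$, and the relevant norm is the $2$-norm. Frommer, Kahl, Lippert and Rittich \cite{FKLR13} obtained lower and upper bounds in this norm for a class of rational functions. Their {\em Lanczos restart recovery} extracts from the coefficients a secondary Lanczos process that starts at $v_{m+1}$. The method was extended to Stieltjes functions in \cite{FS16}; for other $2$-norm bounds see \cite{EOS19,Ha20,ST02}. The derivation in \cite{FKLR13} uses orthonormal Lanczos vectors, and the influence of rounding errors is explicitly left unstudied there.

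We settle this question for all bounds of this kind at once. Suppose that $N$ steps are carried out with local errors of size $\eps$, and that $x_m$ is formed from the computed $V_m$ and $T_m$. By the backward analysis of Greenbaum \cite{Gr89}, in the recent form due to Chen \cite{Ch26}, the computed coefficients belong to an exact Lanczos process for a larger problem $(\hA,\hb)$. The eigenvalues of $\hA$ lie within $\delta=20N^2\eps$ of those of $A$. Let $\widehat x_m$ be the exact Lanczos approximation to $f(\hA)\hb$. Our main result, Theorem~\ref{main:thm}, gives
\begin{equation}\label{intro:eq}
 \Bigl|\,\|f(A)b-x_m\|-\|f(\hA)\hb-\widehat x_m\|\,\Bigr|\le 100\,N^3\eps\,\max_{\II}|f'|,\qquad m=1,\ldots,N,
\end{equation}
whenever $f',f'',\ldots$ have constant or alternating signs on $\II=[\lambda_{\min}-\delta,\lambda_{\max}+\delta]$. One pair $(\hA,\hb)$ serves all such $f$ and all $m$. No multiplicative factor stands between the two errors, although $V_m$ may be far from an isometry, and no spectral gap enters. The right-hand side is the standard bound for the effect on $f(A)b$ of a perturbation of $A$ of size $100N^3\eps$.

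Sections~\ref{lanczos:sec} and \ref{model:sec} collect known tools, and section~\ref{main:sec} proves \eqref{intro:eq}. Section~\ref{bounds:sec} draws the consequences for error bounds, monotone convergence and restart recovery. Earlier work is discussed in more detail in section~\ref{comparison:sec}. Section~\ref{example:sec} shows that \eqref{intro:eq} is false for general smooth $f$.

\section{Perturbed Lanczos process and Lanczos approximations}
\label{lanczos:sec}
All functions in this paper are real valued. We may therefore take $A\in\R^{n\times n}$ to be symmetric: identifying $\mathbb{C}^n$ with $\R^{2n}$ turns a hermitian matrix into a symmetric one and preserves the spectrum, the action of $f(A)$ and all vector norms. We write $\|\cdot\|$ for the $2$-norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\II$ for the maximum norm on an interval $\II=[a_1,a_2]$. The extreme eigenvalues of $A$ are $\lambda_{\min}$ and $\lambda_{\max}$.

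\begin{definition}\label{process:def}
Unit vectors $v_1=b,v_2,\ldots,v_{N+1}$ and numbers $\alpha_j\in\R$, $\beta_j>0$ form an {\em $\eps$-Lanczos process} of length $N$ for $(A,b)$ if, with $\beta_0v_0=0$,
\begin{equation}\label{local:eq}
 \|Av_j-\beta_{j-1}v_{j-1}-\alpha_jv_j-\beta_jv_{j+1}\|\le\eps,\qquad \beta_j|v_j^Tv_{j+1}|\le\eps
\end{equation}
for $j=1,\ldots,N$. For $\eps=0$ the process is called {\em exact}.
\end{definition}

Paige \cite{Pa76,Pa80} showed that the standard floating point implementation satisfies such local relations; see \cite[Lemma~5.1]{Ch26} for vectors rescaled to unit length. If the unit roundoff is sufficiently small, $\eps/\|A\|$ is at most the unit roundoff times a polynomial in $n$ and $N$. We use nothing about the arithmetic beyond \eqref{local:eq}.

Let $V_m=[v_1|\ldots|v_m]$. Let $T_m$ be the symmetric tridiagonal matrix with diagonal entries $\alpha_1,\ldots,\alpha_m$ and off-diagonal entries $\beta_1,\ldots,\beta_{m-1}$, and let $\oT_m$ be $T_m$ with the row $\beta_me_m^T$ appended. Then
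\begin{equation}\label{relation:eq}
 AV_N=V_{N+1}\oT_N+D,\qquad D=[d_1|\ldots|d_N],\quad \|d_j\|\le\eps .
\end{equation}
The Lanczos approximation and its error are
\[
 x_m=V_my_m,\qquad y_m=f(T_m)e_1,\qquad \err_m=\|f(A)b-x_m\| .
\]
As is customary, $x_m$ denotes the exact value of this expression in the computed quantities. An error committed in evaluating it changes $\err_m$ by at most its norm.

We write $h[t_0,\ldots,t_k]$ for divided differences, with repeated nodes allowed, and $h[t_1,\ldots,t_k,X]$ for the function $t\mapsto h[t_1,\ldots,t_k,t]$ of a symmetric matrix $X$. For fixed $m$, let $\theta_1,\ldots,\theta_m$ be the eigenvalues of $T_m$, which are distinct, and let $s_1,\ldots,s_m$ be orthonormal eigenvectors. Put $\zeta_l=\beta_me_m^Ts_l$ and $\pi_m=\beta_1\cdots\beta_m$. Then
\begin{equation}\label{corner:eq}
 \beta_me_m^Th(T_m)e_1=\sum_{l=1}^m\zeta_l\,h(\theta_l)\,s_l^Te_1=\pi_m\,h[\theta_1,\ldots,\theta_m].
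\end{equation}
To see this, replace $h$ by its interpolation polynomial and note that $e_m^TT_m^ie_1=0$ for $i<m-1$. The {\em error function} of $f$ is
\begin{equation}\label{g:eq}
 g_m(t)=\pi_m\,f[\theta_1,\ldots,\theta_m,t]=\beta_me_m^Tf[t,T_m]e_1 .
\end{equation}
It is continuously differentiable if $f\in C^2$. For $f(t)=\sum_i\omega_i/(t-\sigma_i)$ it is the function $\sum_i\omega_i\rho_m^{(i)}/(t-\sigma_i)$ of \cite{FKLR13}, where $\rho_m^{(i)}=\pi_m/\prod_l(\sigma_i-\theta_l)$ is the recursively computed, signed residual norm of the $i$-th shifted system.

\begin{definition}\label{sign:def}
A function $f\in C^\infty(\II)$ is {\em sign regular} on $\II$ with orientation $\tau\in\{1,-1\}$ if the functions $\tau^kf^{(k)}$, $k\ge1$, are all nonnegative or all nonpositive on $\II$.
\end{definition}

The function $e^{ct}$, $c\in\R$, is sign regular on every interval. If $a_1>0$, so are $\log t$, the powers $t^c$ with $c\le1$, and all completely monotone functions. The latter include the Stieltjes functions, and in particular the rational functions with $\omega_i\ge0$ and $\sigma_i\le0$ for which \cite{FKLR13} proves bounds.

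The next three lemmas are standard.

\begin{lemma}\label{pert:lem}
Let $X,Y$ be symmetric with spectra in $\II$, let $h\in C^1(\II)$ and $\|z\|=1$. Then
\[
 \|h(Y)z-h(X)z\|\le\|Y-X\|_F\,\max_{s\in\II}\|h[s,Y]z\|\le\|Y-X\|_F\,\|h'\|_\II .
\]
\end{lemma}
\begin{proof}
If $Xp=\lambda p$, then $p^T(h(Y)-h(X))z=p^T(Y-X)h[\lambda,Y]z$. Apply the Cauchy-Schwarz inequality and sum the squares over an orthonormal eigenbasis of $X$.
\end{proof}

\begin{lemma}\label{exact:lem}
Let $z_1,\ldots,z_{m+1}$ be the vectors of an exact process for $\hA$ with coefficients $\oT_m$, and put $Z_m=[z_1|\ldots|z_m]$. If $\spec(\hA)\subset\II$ and $h\in C^1(\II)$, then
\begin{align}
 z_{m+1}^Th(\hA)Z_ms_l&=\zeta_l\;z_{m+1}^Th[\theta_l,\hA]z_{m+1},\label{ritz:eq}\\
 h(\hA)z_1-Z_mh(T_m)e_1&=\pi_m\,h[\theta_1,\ldots,\theta_m,\hA]z_{m+1}.\label{errrep:eq}
\end{align}
\end{lemma}
\begin{proof}
From $(\hA-\theta_lI)Z_ms_l=\zeta_lz_{m+1}$ we get
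\[
 h(\hA)Z_ms_l=h(\theta_l)Z_ms_l+\zeta_l\,h[\theta_l,\hA]z_{m+1}.
\]
Multiplication by $z_{m+1}^T$ gives \eqref{ritz:eq}. Multiplying by $s_l^Te_1$, summing over $l$ and using \eqref{corner:eq} gives \eqref{errrep:eq}, the error representation of \cite{EE06}.
\end{proof}

For a tridiagonal matrix $T_k$, the Gauss-Radau matrix $T_k^{\rm GR}$ is obtained by changing the last diagonal entry so that a prescribed node becomes an eigenvalue. We always prescribe $a_1$ if $\tau=-1$ and $a_2$ if $\tau=1$.

\begin{lemma}\label{quad:lem}
Let $f$ be sign regular on $\II$ and $g=f[t_1,\ldots,t_j,\cdot\,]$ with $j\ge1$ and $t_i\in\II$. Let $T_k$ stem from an exact process of length $k$ for $(Y,z)$, where $\spec(Y)\subset\II$. Then
\[
 \|g(T_k)e_1\|\le\|g(Y)z\|\le\|g(T_k^{\rm GR})e_1\|.
\]
The squares of the outer terms differ by at most $2\|g^2-p\|_\II$ for every polynomial $p$ of degree at most $2k-2$.
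\end{lemma}
\begin{proof}
These squares are the Gauss and Gauss-Radau rules for $z^Tg^2(Y)z$. The functions $\tau^ig^{(i)}$, $i\ge0$, all have the same sign, so $\tau^i(g^2)^{(i)}\ge0$ by the product rule. The remainder formulas in \cite{GM10} now give the inequalities, as in \cite[section~3]{FKLR13}. Both rules have their nodes in $\II$, have positive weights with sum $1$, and are exact for $p$. This gives the last claim.
\end{proof}

\section{An exact model}
\label{model:sec}
From now on we fix an $\eps$-Lanczos process of length $N$ for $(A,b)$. Write
\[
 V_m^TV_m=I+U_m+U_m^T
\]
with $U_m$ strictly upper triangular. This matrix need not be small, but it almost commutes with $T_m$ except in the last column. The observation is due to Paige \cite{Pa76,Pa80}.

\begin{lemma}\label{comm:lem}
The matrix $\oM=\oT_NU_N-U_{N+1}\oT_N$ is upper triangular with entries of modulus at most $2\eps$. For $m\le N$, its leading $m\times m$ block $M_m$ satisfies $\|M_m\|_F\le2m\eps$. With $u=V_m^Tv_{m+1}$ we have
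\begin{equation}\label{comm:eq}
 (\theta_l-\theta_r)\,s_l^TU_ms_r=s_l^TM_ms_r+(s_l^Tu)\,\zeta_r,\qquad l,r=1,\ldots,m,
\end{equation}
and
\begin{equation}\label{paige:eq}
 \sum_{l=1}^m|\zeta_l\,s_l^Tu|\le2m^{3/2}\eps .
\end{equation}
\end{lemma}
\begin{proof}
The entries below the diagonal vanish by the band structure. The $i$-th diagonal entry is $\beta_{i-1}v_{i-1}^Tv_i-\beta_iv_i^Tv_{i+1}$. Let $G=V_{N+1}^TV_{N+1}$. For $i<l$ the contributions of the unit diagonal of $G$ to $(G\oT_N)_{li}$ and $(G\oT_N)_{il}$ are equal. Hence, by \eqref{relation:eq} and the symmetry of $A$,
\[
 \oM_{il}=(G\oT_N)_{li}-(G\oT_N)_{il}=v_i^Td_l-v_l^Td_i .
\]
This proves the bounds on $\oM$ and $M_m$. The leading block of the definition of $\oM$ reads $T_mU_m-U_mT_m=M_m+\beta_mue_m^T$, which is \eqref{comm:eq}. For $r=l$ it gives $\zeta_l\,s_l^Tu=-s_l^TM_ms_l$, and $\sum_l|s_l^TM_ms_l|\le\sqrt m\,\|M_m\|_F$.
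\end{proof}

Let $A_0=I_{N+1}\otimes A$ act on vectors $w=(w_0,\ldots,w_N)$ with blocks $w_r\in\R^n$. Define
\[
 Jw=w_0+\cdots+w_N,\qquad (Kw)_r=w_{r+1}+\cdots+w_N .
\]
Then
\begin{equation}\label{JK:eq}
 JA_0=AJ,\qquad KA_0=A_0K,\qquad J^TJ=I+K+K^T,\qquad\|K\|\le N .
\end{equation}
The model in the next lemma is that of Chen \cite[section~5]{Ch26}, who builds on Paige \cite{Pa09}. The relation $JZ=V_{N+1}$ and explicit bounds of the same kind are given by Knyazev \cite{Kn26,Kn27}. We include the proof to fix the constant and because we need the relation for $K$.

\begin{lemma}\label{model:lem}
Put $\delta=20N^2\eps$. There are a symmetric matrix $\hA$ with $\|\hA-A_0\|_F\le\delta$ and a matrix $Z=[z_1|\ldots|z_{N+1}]$ with orthonormal columns such that $z_1=\hb:=(b,0,\ldots,0)$ and
\[
 \hA Z_N=Z\oT_N,\qquad JZ=V_{N+1},\qquad KZ=ZU_{N+1}.
\]
Thus the exact process for $(\hA,\hb)$ has the coefficients $\oT_N$, and every eigenvalue of $\hA$ is within $\delta$ of $\spec(A)$.
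\end{lemma}
\begin{proof}
Put $W=(I+U_{N+1})^{-1}$, $S=I-W$ and $B=V_{N+1}W$. The matrix $S$ is strictly upper triangular, and
\[
 B^TB=W+W^T-W^TW=I-S^TS .
\]
Hence $\|S\|\le1$, $\|B\|\le1$ and $\|W\|\le2$. Let $Z$ have the block rows $BS^r$, $r=0,\ldots,N$. Since $S^{N+1}=0$, the sum for $Z^TZ$ telescopes to $I$. From $Se_1=0$ we get $z_1=\hb$. From $\sum_{r\ge0}S^r=I+U_{N+1}$ we get $JZ=V_{N+1}$ and $KZ=ZU_{N+1}$.

Let $W_N,S_N$ be the leading $N\times N$ blocks of $W,S$, and let $B_N=V_NW_N$ consist of the first $N$ columns of $B$. By Lemma~\ref{comm:lem} and \eqref{relation:eq},
\begin{align*}
 C&:=\oT_NS_N-S\oT_N=W\oT_N-\oT_NW_N=W\oM W_N, &\|C\|_F&\le8N\eps,\\
 H&:=AB_N-B\oT_N=(D-B\oM)W_N, &\|H\|_F&\le6N\eps .
\end{align*}
Block row $r$ of $R=A_0Z_N-Z\oT_N$ is
\[
 AB_NS_N^r-BS^r\oT_N=HS_N^r+\sum_{i=0}^{r-1}BS^{r-1-i}\,CS_N^i .
\]
For fixed $i$, the matrices $BS^{r-1-i}$ with $r>i$ are distinct block rows of $Z$, so they stack to a matrix of norm at most $1$. As $S_N^N=0$, it follows that
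\[
 \|R\|_F\le\sqrt N\,\|H\|_F+N\|C\|_F\le14N^2\eps .
\]
The matrix $R_1=Z_N^TR=Z_N^TA_0Z_N-T_N$ is symmetric. With $R_2=R-Z_NR_1$ put
\[
 \hA=A_0-Z_NR_1Z_N^T-R_2Z_N^T-Z_NR_2^T .
\]
Then $\hA Z_N=A_0Z_N-R=Z\oT_N$ and $\|\hA-A_0\|_F^2=\|R_1\|_F^2+2\|R_2\|_F^2\le2\|R\|_F^2\le\delta^2$.
\end{proof}

\section{The $2$-norm of the error}
\label{main:sec}
Throughout this section $\II\supseteq[\lambda_{\min}-\delta,\lambda_{\max}+\delta]$. This interval contains the spectra of $A_0$, of $\hA$ and of all $T_m$. We denote by
\[
 \herr_m=\|f(\hA)\hb-Z_my_m\|
\]
the error of the exact Lanczos approximation for the model.

\begin{theorem}\label{main:thm}
Consider an $\eps$-Lanczos process of length $N$ and its model $(\hA,\hb)$ from Lemma~\ref{model:lem}. For every $f$ which is sign regular on $\II$ and every $m=1,\ldots,N$,
\[
 |\err_m-\herr_m|\le100\,N^3\eps\,\Lambda,\qquad\mbox{where }\ \Lambda=\max_{s\in\II}\|f[s,\hA]\hb\|\le\|f'\|_\II .
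\]
\end{theorem}

For a positive definite linear system with $\delta\le\lambda_{\min}/2$, take $a_1=\lambda_{\min}-\delta$. Then $\Lambda=\|\hA^{-1}\hb\|/a_1\le4\|A^{-1}b\|/\lambda_{\min}$. Relative to the norm of the solution, the two errors therefore agree to $400N^3$ times the product of $\eps/\|A\|$ and the condition number of $A$.

The proof has two parts. The first isolates the only term through which the loss of orthogonality can have a large effect. The second controls this term by a sign argument. Fix $m$ and abbreviate
\[
 g=g_m,\qquad z=z_{m+1},\qquad c(s)=z^Tg[s,\hA]z,
\]
\[
 \hq=f(\hA)\hb-Z_my_m,\qquad q=f(A_0)\hb-Z_my_m .
\]
By \eqref{errrep:eq} we have $\hq=g(\hA)z$, so \eqref{ritz:eq} gives
\begin{equation}\label{qritz:eq}
 \hq^{\,T}Z_ms_l=\zeta_l\,c(\theta_l).
\end{equation}

\begin{lemma}\label{reduce:lem}
Let $f\in C^2(\II)$, and let $L$ be an upper bound for $\|f[s,\hA]\hb\|$ and $\|f[s,T_m]e_1\|$ for all $s\in\II$. Then $\|q-\hq\|\le L\delta$ and
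\[
 \bigl|\err_m^2-\|q\|^2\bigr|\le2NL\delta\,\|q\|+4m\eps L\,\herr_m+4m^{3/2}\eps\,\max_l|g(\theta_l)c(\theta_l)| .
\]
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{pert:lem}. By \eqref{JK:eq} and Lemma~\ref{model:lem} we have $Jq=f(A)b-x_m$, and hence
\begin{equation}\label{cross:eq}
 \err_m^2=\|q\|^2+2q^TKq .
\end{equation}
Since $K\hb=0$, the same relations give $Kq=-Z_mU_my_m$. Since $U_me_1=0$,
\[
 -U_my_m=\bigl(f(T_m)U_m-U_mf(T_m)\bigr)e_1 .
\]
We evaluate this commutator in the eigenbasis of $T_m$. By \eqref{comm:eq}, \eqref{corner:eq} and \eqref{g:eq},
\begin{align*}
 -s_l^TU_my_m&=\sum_{r=1}^mf[\theta_l,\theta_r]\,\bigl(s_l^TM_ms_r+(s_l^Tu)\zeta_r\bigr)\,s_r^Te_1\\
 &=s_l^TM_mf[\theta_l,T_m]e_1+g(\theta_l)\,s_l^Tu .
\end{align*}
Thus $Kq=Z_m\bigl(\xi+g(T_m)u\bigr)$ with a vector $\xi$ of norm at most $L\|M_m\|_F\le2m\eps L$. Together with \eqref{qritz:eq} this yields
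\[
 q^TKq=(q-\hq)^TKq+\hq^{\,T}Z_m\xi+\sum_{l=1}^m(\zeta_l\,s_l^Tu)\,g(\theta_l)c(\theta_l).
\]
The first term is bounded in modulus by $L\delta N\|q\|$ and the second by $2m\eps L\herr_m$. For the sum we use \eqref{paige:eq}. The claim now follows from \eqref{cross:eq}.
\end{proof}

The quantities $s_l^Tu$ measure the loss of orthogonality and can be of order one. In the lemma they occur only multiplied by $\zeta_l$, and these products are always small. This is not yet enough, because a perturbation of order $\eps$ in $\err_m^2$ may amount to one of order $\sqrt\eps$ in $\err_m$. We need $g(\theta_l)c(\theta_l)$ to be proportional to the error itself.

\begin{lemma}\label{sign:lem}
If $f$ is sign regular on $\II$, then
\[
 |g(\theta_l)c(\theta_l)|\le\|f[\theta_l,T_m]e_1\|\;\herr_m,\qquad l=1,\ldots,m .
\]
\end{lemma}
\begin{proof}
The numbering of the $\theta_l$ is arbitrary, so let $l=1$. Put $\varphi=f[\theta_1,\cdot\,]$. Replacing $f$ by $-f$ if necessary, we may assume that every divided difference of $f$ of order $k\ge1$ is zero or has the sign $\tau^k$. By the Leibniz rule,
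\begin{equation}\label{leibniz:eq}
 (c\varphi)[\theta_1,\ldots,\theta_m]=\sum_{i=1}^mc[\theta_1,\ldots,\theta_i]\;\varphi[\theta_i,\ldots,\theta_m].
\end{equation}
The factor
\[
 c[\theta_1,\ldots,\theta_i]=\pi_m\,z^Tf[\theta_1,\ldots,\theta_m,\theta_1,\ldots,\theta_i,\hA]z
\]
is a nonnegative combination of divided differences of $f$ of order $m+i$. The factor $\varphi[\theta_i,\ldots,\theta_m]$ is a divided difference of $f$ of order $m-i+1$. Every nonzero term in \eqref{leibniz:eq} therefore has the sign $\tau^{2m+1}$, and the sum is at least as large in modulus as its first term. That term is $c(\theta_1)g(\theta_1)/\pi_m$. Using \eqref{corner:eq} and \eqref{qritz:eq} we conclude that
\begin{align*}
 |g(\theta_1)c(\theta_1)|&\le\pi_m\bigl|(c\varphi)[\theta_1,\ldots,\theta_m]\bigr|
 =\Bigl|\sum_{r=1}^m\zeta_r\,c(\theta_r)\varphi(\theta_r)\,s_r^Te_1\Bigr|\\
 &=\bigl|\hq^{\,T}Z_m\varphi(T_m)e_1\bigr|\le\herr_m\,\|\varphi(T_m)e_1\| ,
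\end{align*}
as claimed.
\end{proof}

We will use the following elementary fact. If $x,y,\mu,\nu\ge0$, $x\ne y$ and $|x^2-y^2|\le\mu y+\nu$, then
\begin{equation}\label{elem:eq}
 |x-y|\le\mu+\frac{\nu}{x+y}\qquad\mbox{and}\qquad|x-y|\le\mu+\sqrt\nu .
\end{equation}
The second inequality follows from the first because $x+y\ge|x-y|$.

{\em Proof of Theorem~\ref{main:thm}}.
By Lemma~\ref{quad:lem} we have $\|f[s,T_m]e_1\|\le\|f[s,\hA]\hb\|\le\Lambda$, so we can take $L=\Lambda$ in Lemma~\ref{reduce:lem}. We insert Lemma~\ref{sign:lem} and use $4(m+m^{3/2})\eps\le\delta$ and $\herr_m\le\|q\|+\Lambda\delta$. This gives
\[
 \bigl|\err_m^2-\|q\|^2\bigr|\le2N\Lambda\delta\,\|q\|+\Lambda\delta\,\herr_m\le(2N+1)\Lambda\delta\,\|q\|+(\Lambda\delta)^2 .
\]
By \eqref{elem:eq}, $\bigl|\err_m-\|q\|\bigr|\le(2N+2)\Lambda\delta$. Hence $|\err_m-\herr_m|\le(2N+3)\Lambda\delta\le100N^3\eps\Lambda$.
\qquad\endproof

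Without the sign condition, for instance for rational functions with pairs of complex poles, one more term appears. The matrix $g_m(T_m)$ in it is determined by the computed coefficients.

\begin{corollary}\label{general:cor}
Let $f\in C^2(\II)$ and $\gamma_m=4m^{3/2}\eps\,\|f'\|_\II\,\|g_m(T_m)\|$. Then, for $m=1,\ldots,N$,
\[
 |\err_m-\herr_m|\le100\,N^3\eps\,\|f'\|_\II+\min\{\sqrt{\gamma_m},\ \gamma_m/\err_m\},
\]
where the second entry of the minimum is omitted if $\err_m=0$.
\end{corollary}
\begin{proof}
Take $L=\|f'\|_\II$. Applying \eqref{errrep:eq} to $h=f[s,\cdot\,]$ shows that $c(s)=z^Tf[s,\hA]\hb$, so $|c(s)|\le L$. Lemma~\ref{reduce:lem} gives
\[
 \bigl|\err_m^2-\|q\|^2\bigr|\le(2N+1)L\delta\,\|q\|+(L\delta)^2+\gamma_m .
\]
If $\bigl|\err_m-\|q\|\bigr|\le L\delta$, we are done. Otherwise $\err_m+\|q\|>L\delta$, and the two inequalities in \eqref{elem:eq} give the two entries of the minimum.
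\end{proof}

The same mechanism shows that the model reproduces the spectral measure of every Lanczos vector in the Wasserstein distance.

\begin{theorem}\label{measure:thm}
For all $h\in C^1(\II)$ and $m=1,\ldots,N$,
\[
 \bigl|v_{m+1}^Th(A)v_{m+1}-z_{m+1}^Th(\hA)z_{m+1}\bigr|\le50\,N^{5/2}\eps\,\|h'\|_\II .
\]
\end{theorem}
\begin{proof}
We have $v_{m+1}=Jz$ and $Kz=Z_mu$. By \eqref{JK:eq},
\[
 v_{m+1}^Th(A)v_{m+1}=z^Th(A_0)(z+2Z_mu).
\]
Here $\|z+2Z_mu\|^2=1+4\|u\|^2\le5N$. By Lemma~\ref{pert:lem}, replacing $A_0$ by $\hA$ changes the right-hand side by at most $\sqrt{5N}\,\delta\|h'\|_\II$. Finally, \eqref{ritz:eq} and \eqref{paige:eq} give
\[
 |z^Th(\hA)Z_mu|=\Bigl|\sum_{l=1}^m(\zeta_l\,s_l^Tu)\;z^Th[\theta_l,\hA]z\Bigr|\le2m^{3/2}\eps\,\|h'\|_\II ,
\]
and $20\sqrt5+4<50$.
\end{proof}

\section{Error bounds and Lanczos restart recovery}
\label{bounds:sec}
In this section $f$ is sign regular on $\II$, and
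\[
 \Delta=100\,N^3\eps\,\|f'\|_\II .
\]
Fix $m\le N$ and a set $\Omega\subseteq\II$. We call functions $\mathcal L,\mathcal U$ of $\oT_N$, possibly with infinite values, {\em exact bounds for $\Omega$} if the $m$-th error lies between $\mathcal L(\oT_N)$ and $\mathcal U(\oT_N)$ in every exact process with coefficients $\oT_N$ for a symmetric matrix of any size with spectrum in $\Omega$.

\begin{theorem}\label{transfer:thm}
Let $f$ be sign regular on $\II$, and let $\mathcal L,\mathcal U$ be exact bounds for a set $\Omega\subseteq\II$ which contains all points within $\delta=20N^2\eps$ of $\spec(A)$. Then every $\eps$-Lanczos process of length $N$ for $(A,b)$ satisfies
\[
 \mathcal L(\oT_N)-\Delta\le\err_m\le\mathcal U(\oT_N)+\Delta .
\]
\end{theorem}
\begin{proof}
The model has the coefficients $\oT_N$ and its spectrum lies in $\Omega$. Hence $\mathcal L(\oT_N)\le\herr_m\le\mathcal U(\oT_N)$, and Theorem~\ref{main:thm} applies.
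\end{proof}

The bounds may have been derived using global orthogonality, and they need not depend continuously on the coefficients. The theorem thus applies to the $2$-norm bounds of \cite{EOS19,FKLR13,FS16,Ha20,ST02} for the Lanczos approximation, once they are written in terms of the coefficients. It also applies to a priori bounds, and to enclosures $\Omega$ consisting of several intervals. It concerns the values $\mathcal L(\oT_N)$ and $\mathcal U(\oT_N)$; their evaluation is a separate computation, of a size independent of $n$.

Next we consider monotonicity, and the common practice of estimating the error by the change in the coefficient vector. Vectors of different lengths are padded with zeros.

\begin{corollary}\label{monotone:cor}
Let $f$ be sign regular on $\II\supseteq[\lambda_{\min}-\delta,\lambda_{\max}+\delta]$, let $m<j\le N$ and put $d=\|y_j-y_m\|$. Then
\[
 \bigl(d^2+\err_j^2\bigr)^{1/2}-2\Delta\le\err_m\le d+\err_j+2\Delta .
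\]
In particular, no error exceeds an earlier one by more than $2\Delta$.
\end{corollary}
\begin{proof}
By Theorem~\ref{main:thm} it suffices to show $d^2+\herr_j^2\le\herr_m^2\le(d+\herr_j)^2$. The second inequality is the triangle inequality. For the first we use the nonnegativity argument of \cite{Dr08,Fr09}.

Continue the exact process for $(\hA,\hb)$ until it terminates, at step $m_*$ say. Then $\herr_i=\|y_{m_*}-y_i\|$. Let $a$ be the endpoint of $\II$ for which $\tau(t-a)\ge0$ on $\II$. By Bernstein's theorem on absolutely monotone functions \cite[Chapter~IV]{Wi41}, we have $f(t)=f(a)\pm\sum_{k\ge1}c_k(\tau(t-a))^k$ on $\II$ with $c_k\ge0$. Let $\Xi={\rm diag}(1,\tau,\tau^2,\ldots)$. The matrices $P_i=\tau\,\Xi(T_i-aI)\Xi$ are entrywise nonnegative, and each is a leading block of the next. Hence the vector
\[
 \pm\,\Xi\,(y_i-f(a)e_1)=\sum_{k\ge1}c_kP_i^ke_1
\]
is entrywise nondecreasing in $i$. It follows that $(y_{m_*}-y_j)^T(y_j-y_m)\ge0$, which is the first inequality.
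\end{proof}

We turn to restart recovery \cite[section~4]{FKLR13}. Let $m,k\ge1$ and $m+k+1\le N$. Take the principal submatrix of $T_N$ with rows $\max\{1,m+1-k\}$ to $m+k+1$. The {\em secondary process} consists of $k$ Lanczos steps for this small matrix, started with the coordinate vector that belongs to row $m+1$. Its $j$-th vector vanishes outside rows $m+2-j$ to $m+j$, a pattern which floating point arithmetic preserves. We allow the secondary process to be any $\eps'$-Lanczos process with this pattern and with $\eps'\le\eps$. Let $T_k^{\rm r}$ be its tridiagonal matrix and $T_k^{\rm r,GR}$ the associated Gauss-Radau matrix.

\begin{theorem}\label{recovery:thm}
Let $f$ be sign regular on $\II\supseteq[\lambda_{\min}-2\delta,\lambda_{\max}+2\delta]$. For a secondary process as above, put
\[
 \mathcal L=\|g_m(T_k^{\rm r})e_1\|,\qquad\mathcal U=\|g_m(T_k^{\rm r,GR})e_1\|,\qquad\Delta'=\Delta+20k^2\eps'\|g_m'\|_\II .
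\]
Then
\[
 \mathcal L-\Delta'\le\err_m\le\mathcal U+\Delta'
 \qquad\mbox{and}\qquad
 0\le\mathcal U^2-\mathcal L^2\le2\min_{\deg p\le2k-2}\|g_m^2-p\|_\II .
\]
\end{theorem}
\begin{proof}
Let $w_1,\ldots,w_{k+1}\in\R^N$ be the secondary vectors, padded with zeros. For $j\le k$, the sparsity pattern implies that $T_N$ acts on $w_j$ as the submatrix does. It also implies $e_N^Tw_j=0$, so that $\hA Z_Nw_j=Z_NT_Nw_j$. Hence the vectors $Z_Nw_j$ form an $\eps'$-Lanczos process for $(\hA,z_{m+1})$ with the secondary coefficients.

We apply Lemma~\ref{model:lem} to this process. It yields a matrix $Y$ with
\[
 \|Y-I_{k+1}\otimes\hA\|_F\le20k^2\eps'\le\delta
\]
such that $T_k^{\rm r}$ stems from the exact process for $Y$ and $\widetilde z=(z_{m+1},0,\ldots,0)$. In particular $\spec(Y)\subset\II$. Lemma~\ref{quad:lem} gives $\mathcal L\le\|g_m(Y)\widetilde z\|\le\mathcal U$, as well as the bound on $\mathcal U^2-\mathcal L^2$. By Lemma~\ref{pert:lem}, $\|g_m(Y)\widetilde z\|$ differs from $\|g_m(\hA)z_{m+1}\|=\herr_m$ by at most $20k^2\eps'\|g_m'\|_\II$. Theorem~\ref{main:thm} completes the proof.
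\end{proof}

Both processes may lose orthogonality completely, even within the $2k+1$ steps that the recovery uses. For $f(t)=\sum_i\omega_i/(t-\sigma_i)$ with $\omega_i\ge0$ and $\sigma_i<a_1$ we have $\|g_m'\|_\II\le\max_i|\rho_m^{(i)}|\,\|f'\|_\II$. The contribution of the secondary process to $\Delta'$ thus decays with the residuals.

Restart recovery also recovers the correct moments. If the secondary process is exact, then $e_1^Tp(T_k^{\rm r})e_1=z_{m+1}^Tp(\hA)z_{m+1}$ for $\deg p\le2k-1$, and Theorem~\ref{measure:thm} gives
\begin{equation}\label{moments:eq}
 \bigl|v_{m+1}^Tp(A)v_{m+1}-e_1^Tp(T_k^{\rm r})e_1\bigr|\le50\,N^{5/2}\eps\,\|p'\|_\II .
\end{equation}
Although the recovery uses only nearby coefficients, \eqref{moments:eq} does not follow from the relations \eqref{local:eq} for nearby $j$ alone. Let $A$ be the adjacency matrix of a cycle of length $4$, let $v_j$ run cyclically through $e_1,\ldots,e_4$, and put $\alpha_j=0$, $\beta_j=1$. Then \eqref{local:eq} holds with $\eps=0$ for every $j\ge2$. Yet $v_{m+1}^TA^4v_{m+1}=8$, whereas the recovered value is $6$ for $m\ge k\ge3$.

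\section{Comparison with existing results}
\label{comparison:sec}
Greenbaum \cite{Gr89} constructed the first exact model, with eigenvalue intervals whose width involves a fractional power of $\eps$. She related the residuals and the $A$-norm errors of perturbed CG recurrences to those of the model. Under a separation assumption she also compared squared eigenvector components with sums over the clusters of the model \cite[section~8]{Gr89}. This is the forerunner of Theorem~\ref{measure:thm}, which is linear in $\eps$ and needs no separation. For the starting vector, moment estimates linear in $\eps$ go back to Knizhnerman \cite{Kn96}. A comparison of spectral measures controls only the squares of the errors, however. It makes no use of the signs of the derivatives, so by section~\ref{example:sec} it cannot by itself give Theorem~\ref{main:thm}.

Chen \cite{Ch26} obtained a backward error linear in $\eps$. Knyazev \cite{Kn26,Kn27} minimized the perturbation in this model and used the block sum $J$ to study repeated Ritz vectors. We make no claim to improve the backward error. From $\|J\|=\sqrt{N+1}$ one gets directly
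\[
 \err_m\le\sqrt{N+1}\,\bigl(\herr_m+\delta\|f'\|_\II\bigr),
\]
but no lower bound, since $J$ has a large kernel. Theorem~\ref{main:thm} says that $J$ nearly preserves the length of the error vectors of sign regular functions. It removes the factor $\sqrt{N+1}$ and supplies the opposite inequality.

Quadrature estimates for the $A$-norm of the CG error were analyzed in finite precision by Golub and Strako\v{s} \cite{GS94}, and down to the attainable accuracy in \cite{ST02}. Our proof indicates why that norm is special. The vector $Kq$ in \eqref{cross:eq} lies in the range of $Z_m$, and for $f(t)=t^{-1}$ the error of the model is $\hA$-orthogonal to this range. In the $2$-norm there is no such orthogonality, and Lemma~\ref{sign:lem} takes its place.

For general functions, the papers \cite{DGK98,DK91,MMS18} prove a priori upper bounds in finite precision. The paper \cite{CGMM22} treats a particular family of upper bounds, obtained from contour integrals, for perturbed recurrences. Several of these results cover functions that are not sign regular. They do not, however, identify the error with that of an exact process, which is what Theorem~\ref{transfer:thm} and Corollary~\ref{monotone:cor} require. In exact arithmetic, monotone convergence in the $2$-norm is proved in \cite{HS52} for CG, in \cite{Dr08} for the exponential and in \cite{Fr09} for Stieltjes functions.

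\section{A counterexample}
\label{example:sec}
We finally show that the sign condition cannot be dropped, whatever model is used. In an exact process, a Ritz value close to an outlying eigenvalue forces the next Lanczos vector to have a small component near that eigenvalue. Local errors of size $\eps$ can cancel such a component of size $\sqrt\eps$. Below, $c$ and $C$ denote positive absolute constants whose values may change.

\begin{proposition}\label{example:prop}
Let $m\ge5$ and $\II=[-2-m^{-2},\,5/2+m^{-2}]$. There are a symmetric matrix $A$ with $\spec(A)\subset[-2,5/2]$, an $\eps$-Lanczos process of length $m$ for $A$ with $\eps=C4^{-m}$, and $f\in C^\infty(\R)$ with $\|f'\|_\II\le Cm^2$, such that
\[
 \err_m\le Cm^{5/2}\eps .
\]
On the other hand, in every exact process with the same coefficients $\oT_m$, for a matrix whose eigenvalues are within $m^{-2}$ of $\spec(A)$, the $m$-th error is at least $c\sqrt\eps$.
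\end{proposition}
\begin{proof}
{\em The process.} Let $A$ be tridiagonal of order $m+1$ with diagonal $(2,0,\ldots,0,\frac12)$ and off-diagonal entries $1$. It has the eigenvalue $5/2$ with unit eigenvector $w=\nu\,(2^{-j})_{j=1}^{m+1}$, where $\sqrt3\le\nu\le2$. Since $\|A-2e_1e_1^T\|\le2$, all other eigenvalues lie in $[-2,2]$. Put
\[
 \widetilde v_j=e_j-\nu\,2^{j-2m-2}\,w,\qquad j=1,\ldots,m+1,
\]
and let $\oT_m$ consist of the first $m$ columns of $A$. These vectors satisfy the three-term recurrence exactly for $2\le j\le m$, and up to $\mathcal O(4^{-m})$ for $j=1$. Moreover $\widetilde v_i^{\,T}\widetilde v_j=e_i^Te_j+\mathcal O(4^{-m})$ for $|i-j|\le1$. The normalized vectors $v_j$ therefore form an $\eps$-Lanczos process with $\eps=C4^{-m}$. By construction, $w^Tv_{m+1}=0$.

{\em The function.} Order the eigenvalues of $T_m$ increasingly. They interlace those of $F=T_m-2e_1e_1^T$, so $\theta_1,\ldots,\theta_{m-1}\in(-2,2)$. Comparison with $T_2$ and $A$ gives $1+\sqrt2\le\theta_m\le5/2$. Put $\chi(t)=\prod_{l<m}(t-\theta_l)$, and let $Q$ be the Chebyshev polynomial of degree $m-2$ for $[-2,2]$, with maximum $1$ there. For $t=\eta+\eta^{-1}\in[2.4,2.6]$ with $\eta>1$, interlacing and the explicit formulas for Chebyshev polynomials give
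\begin{equation}\label{cheb:eq}
 0<\chi(t)\le\frac{\det(tI-F)}{t-2}\le C\eta^m,\qquad Q(t)\ge\tfrac12\eta^{m-2}.
\end{equation}
Let $\psi$ be a fixed smooth function which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put
\[
 p(t)=(t-\theta_m)Q(t),\qquad f(t)=p(t)\,\psi\bigl(m^2(t-2)\bigr).
\]
For $|t|\le2+2m^{-2}$ we have $|p(t)|\le C$, and hence $|p'(t)|\le Cm^2$ by Markov's inequality. Thus $\|f'\|_\II\le Cm^2$. The polynomial $p$ has degree $m-1$ and interpolates $f$ at all $\theta_l$. As $\pi_m=1$, it follows that
\[
 g_m(t)=\frac{f(t)-p(t)}{(t-\theta_m)\chi(t)} .
\]
This function vanishes on $[-2,2]$. On $[2.4,2.6]$ it equals $-Q/\chi$, so $|g_m|\ge c$ there by \eqref{cheb:eq}.

{\em The perturbed error.} By \eqref{relation:eq}, $(A-\theta_lI)V_ms_l=\zeta_lv_{m+1}+Ds_l$. As in the proof of Lemma~\ref{exact:lem} we obtain
\[
 f(A)v_1-x_m=g_m(A)v_{m+1}+\sum_{l=1}^m(s_l^Te_1)\,f[\theta_l,A]Ds_l .
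\]
The first term is zero because $w^Tv_{m+1}=0$. The sum has norm at most $\|f'\|_\II\|D\|_F\le Cm^{5/2}\eps$.

{\em The exact error.} Consider an exact process as in the statement, with matrix $Y$, vectors $Z_m$ and $z=z_{m+1}$. Let $\Pi$ be the spectral projector of $Y$ for $[2.4,2.6]$. The remaining eigenvalues lie in $[-2.1,2.1]$, so $\theta_mI-Y$ is positive definite on the range of $I-\Pi$, with eigenvalues at most $5$. The unit vector $r=Z_ms_m$ satisfies $(Y-\theta_mI)r=\zeta_mz$ and $z^Tr=0$. Therefore
\[
 \|\Pi z\|\ge|z^T\Pi r|=|z^T(I-\Pi)r|\ge\tfrac15|\zeta_m|\,\bigl(1-\|\Pi z\|^2\bigr).
\]
Since $|\zeta_m|\le1$, this implies $\|\Pi z\|\ge|\zeta_m|/10$. Applying \eqref{corner:eq} with $h=\chi$ gives $\zeta_m\chi(\theta_m)\,s_m^Te_1=1$. Hence $|\zeta_m|\ge1/\chi(\theta_m)\ge c2^{-m}$, by \eqref{cheb:eq} and $\theta_m\le5/2$. By \eqref{errrep:eq} the error is $\|g_m(Y)z\|\ge c\|\Pi z\|\ge c\sqrt\eps$.
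\end{proof}

Here $m$ is of order $\log(1/\eps)$. For large $m$, the conclusions of Theorems~\ref{main:thm} and \ref{transfer:thm} therefore fail for this $f$, and they would still fail with any other polynomial in place of $100N^3$. The term $\sqrt{\gamma_m}$ in Corollary~\ref{general:cor} has the correct order in $\eps$, up to logarithmic factors.

\section{Conclusions}
For functions which are sign regular on a slightly enlarged spectral interval, the $2$-norm convergence curve of a Lanczos process with local errors $\eps$ agrees with that of an exact process up to an additive term linear in $\eps$. Error bounds based on the coefficients can thus be derived in exact arithmetic and need no individual analysis of the loss of orthogonality. For restart recovery we have included the errors of the secondary process as well. For general smooth functions the additive statement is false, and Corollary~\ref{general:cor} gives what remains of it.

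The factor $100N^3$ is a worst case bound which we have not tried to optimize. We have not analyzed the rounding errors made in assembling $x_m$, for instance by multishift recurrences, or in evaluating the final quadrature formulas.

\end{document}
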